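\documentclass[preprint,11pt]{elsarticle}

\usepackage{amssymb,amsthm,amsmath}
\usepackage{framed}
\usepackage{fullpage}

\newcommand{\mincov}{{\sf mincov}}
\newcommand{\maxcov}{{\sf maxcov}}
\newcommand{\cov}{{\sf cov}}
\newcommand{\net}{{\sf net}}
\newcommand{\OPT}{\mathtt{OPT}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}

\begin{document}

\begin{frontmatter}

\title{Maximizing minimum coverage by a single exchange argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Given $n$ intervals and an integer $k$, we want a subset of the intervals
that covers no point more than $k$ times and whose minimum coverage is as
large as possible. M\"akinen, Staneva, Tomescu and Valenzuela solved this
problem in time $\min\left(O(n^2\log k/\log n),O(nk\log k)\right)$, using a
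reduction to max-flows, two max-flow algorithms and a binary search. We give
a short self-contained proof of their result, made of one exchange lemma and
one loop invariant. Once the endpoints are sorted, as their $O(nk\log k)$
bound also presupposes, our algorithm performs $\min(k,n)$ graph searches.
It thus runs in time $O(n\min(k,n))$, which implies both bounds. We also give
short proofs of their flow reduction and of their $O(n\log n)$-time
approximation result.
\end{abstract}

\begin{keyword}
Interval scheduling \sep read pruning \sep augmenting paths
\end{keyword}

\end{frontmatter}

\section{Introduction}

In interval scheduling, each of $n$ jobs occupies a machine during a
prescribed interval of time. When only $k$ machines are available, some jobs
may have to be rejected, and a most profitable selection can be found by
min-cost flows~\cite{AS87}. See the survey~\cite{KLPS07} for other variants.
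M\"akinen \emph{et al.}~\cite{MSTV15} asked instead for a selection that
keeps as many machines as possible busy at the least busy moment. Their main
result is that this problem is solvable in time
$\min\left(O(n^2\log k/\log n),O(nk\log k)\right)$. They reduce its decision
version to max-flows and find the optimum by doubling and binary search. The
first bound then comes from Orlin's algorithm for sparse
networks~\cite{Orlin13}, and the second from the Ford--Fulkerson
algorithm~\cite{FF56}. We know of no later simplification. For large $k$ one
can obtain a faster solution, also faster than ours, by substituting an
almost-linear-time max-flow algorithm~\cite{CKLPGS22}, at the price of much
heavier machinery.

In this paper we prove both bounds at once, without Orlin's algorithm, without
binary search, and without any theorem about flows. We maintain one selection
whose coverage lies in a window $[\ell,u]$. In each round, one graph search
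either \emph{shifts} the window to $[\ell+1,u+1]$ or fails, in which case we
\emph{widen} it to $[\ell,u+1]$. The search cannot fail when the window is as
wide as that of an optimal solution. Hence the selection is optimal by the
time $u$ reaches $k$. This saves the logarithmic factor in $O(nk\log k)$, and
the saving is exactly what makes Orlin's algorithm unnecessary, because
$nk=O(n^2\log k/\log n)$ for $k\leq n$.

The tools we use are classical. The graph we search is a residual graph of the
network of~\cite{MSTV15}, and our lemma is the augmenting path
argument~\cite{FF56} expressed in terms of coverage. The counting identity
behind it is the known link between intervals and flows~\cite{VW62,AS87}.
Keeping a partial solution while a parameter is relaxed is also familiar from
bottleneck assignment~\cite{DZ78} and parametric flows~\cite{GGT89}. Our
contribution is the shift-or-widen rule for this problem, its invariant, and
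the observation that it alone gives the whole result.

We define the problem in Sec.~\ref{sec:problem}. The lemma is in
Sec.~\ref{sec:exchange} and the algorithm is in Sec.~\ref{sec:algorithm},
which completes the proof of the main result. The last two sections are not
needed for it: Sec.~\ref{sec:flow} recovers the flow reduction
of~\cite{MSTV15}, and Sec.~\ref{sec:approx} recovers their approximation
result.

\section{Read pruning and interval scheduling\label{sec:problem}}

The problem originates in haplotype phasing, where the intervals are DNA reads
aligned to a genome. The phasing algorithm of~\cite{Pat14} takes time
exponential in the maximum number of reads covering a position. Reads must
therefore be discarded, preferably without leaving any position poorly
covered.

Let $S$ be a collection of $n\geq1$ nonempty half-open intervals, possibly with
repetitions. Only the order of the endpoints matters, so we replace them by
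their ranks $0,1,\dots,m$, where $m<2n$. Our running times assume that these
ranks are given. The same is implicit in the $O(nk\log k)$ bound
of~\cite{MSTV15}, whose network joins consecutive endpoints. Otherwise,
sorting adds $O(n\log n)$ time in both papers.

We call $0,\dots,m-1$ the \emph{positions}. For $A\subseteq S$ and a position
$p$, let $\cov_A(p)$ be the number of intervals of $A$ containing $p$. Let
$\mincov(A)$ and $\maxcov(A)$ be the minimum and the maximum of $\cov_A$ over
all positions. Thus coverage is measured between the first and the last
endpoint of $S$, as in the proofs of~\cite{MSTV15}; on any larger range every
subset has minimum coverage $0$.

\begin{framed}
\begin{problem}[Interval scheduling maximizing minimum coverage]\ \newline
\label{prob:main}
\noindent{\rm\textbf{INPUT.}} A collection $S$ of $n$ intervals and an integer
$k\geq1$.\\
\noindent{\rm\textbf{TASK.}} Among all $A\subseteq S$ with $\maxcov(A)\leq k$,
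find one with the largest $\mincov(A)$.
\end{problem}
\end{framed}

We denote the optimal value by $\OPT$, and note that $\OPT\leq\min(k,n)$. For
integers $\ell\leq u$, we say that $A$ \emph{fits} the window $[\ell,u]$ if
$\ell\leq\cov_A(p)\leq u$ at every position $p$. The decision version of
Problem~\ref{prob:main} is the following.

\begin{framed}
\begin{problem}[Interval scheduling with bounded coverage]\ \newline
\label{prob:decision}
\noindent{\rm\textbf{INPUT.}} A collection $S$ of $n$ intervals and integers
$0\leq t\leq k$.\\
\noindent{\rm\textbf{TASK.}} Find an $A\subseteq S$ that fits $[t,k]$, or
report that there is none.
\end{problem}
\end{framed}

In running times, $\log x$ stands for $\max(1,\log_2x)$.

\section{The exchange graph\label{sec:exchange}}

In this section we show how to shift a window by one graph search. Suppose that
$A$ fits $[\ell,u]$. The \emph{exchange graph} $H_{A,\ell,u}$ has vertices
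$0,\dots,m$ and the following arcs, some of which may be parallel.
\begin{itemize}
\item Each $[a,b)\in S$ gives one \emph{interval arc}. It is $(a,b)$ if the
interval is not in $A$, and $(b,a)$ if it is.
\item Each position $p$ gives a \emph{right step} $(p,p+1)$ if
$\cov_A(p)>\ell$, and a \emph{left step} $(p+1,p)$ if $\cov_A(p)<u$.
\end{itemize}

For a multiset $D$ of arcs on these vertices, let $\net_D(p)$ be the number of
its arcs leaving $\{0,\dots,p\}$ minus the number entering this set. Call
out-degree minus in-degree the \emph{surplus} of a vertex. Since $\net_D(p)$
is the sum of the surpluses of $0,\dots,p$, we have
\begin{equation}
\net_D(p)=h\text{ at all positions }p
\iff
\text{the surplus is $h$ at $0$, and zero at }1,\dots,m-1.
\label{eq:net}
\end{equation}
Observe also that, for any $B\subseteq S$, the interval arcs of the symmetric
difference $A\triangle B$ together contribute $\cov_B(p)-\cov_A(p)$ to
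$\net(p)$. Indeed, an interval containing $p$ contributes $+1$ if it is in
$B\setminus A$ and $-1$ if it is in $A\setminus B$, while an interval not
containing $p$ contributes $0$.

\begin{lemma}
\label{lem:exchange}
Let $A\subseteq S$ fit $[\ell,u]$.
\begin{enumerate}
\item[(a)] Let $P$ be a simple path from $0$ to $m$ in $H_{A,\ell,u}$, and let
$B$ be obtained from $A$ by switching the membership of every interval whose
arc is on $P$. Then $B$ fits $[\ell+1,u+1]$.
\item[(b)] If some $B\subseteq S$ fits $[\ell+h,u+h]$ for an integer $h\geq1$,
then $H_{A,\ell,u}$ has a path from $0$ to $m$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix a position $p$. By~\eqref{eq:net} we have $\net_P(p)=1$, and the
interval arcs account for $\cov_B(p)-\cov_A(p)$ of this. Being simple, $P$ uses
at most one of the two steps of $p$. Hence
\[
\cov_B(p)=
\begin{cases}
\cov_A(p)   & \text{if $P$ uses the right step, in which case }\cov_A(p)\geq\ell+1,\\
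\cov_A(p)+2 & \text{if $P$ uses the left step, in which case }\cov_A(p)\leq u-1,\\
\cov_A(p)+1 & \text{otherwise.}
\end{cases}
\]
In each case $\ell+1\leq\cov_B(p)\leq u+1$.

(b) Let $D$ initially consist of the interval arcs of $A\triangle B$. For each
position $p$, put $e=\cov_A(p)-(\cov_B(p)-h)$, and recall that
$\ell\leq\cov_B(p)-h\leq u$. If $e>0$, then $\cov_A(p)>\ell$, so the right
step of $p$ exists, and we add $e$ copies of it to $D$. If $e<0$, then
$\cov_A(p)<u$, and we add $-e$ copies of the left step. Now $\net_D(p)=h$ at
all positions. By~\eqref{eq:net}, a walk that starts at $0$ and uses each
element of $D$ at most once can be continued from every vertex other than $m$.
As $D$ is finite, the walk reaches $m$.
\end{proof}

\section{The shift-or-widen algorithm\label{sec:algorithm}}

The algorithm takes as a parameter its number of rounds $T$, where
$0\leq T\leq k$. On a first reading one may take $T=k$, so that the initial
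window is $[0,0]$.

\begin{framed}
\noindent Start with $A=\emptyset$ and $[\ell,u]=[0,k-T]$. While $u<k$, search
$H_{A,\ell,u}$ for a simple path from $0$ to $m$, and do one of the following.
\begin{itemize}
\item \textbf{Shift.} If a path is found, switch the membership in $A$ of the
intervals on it, and increase both $\ell$ and $u$ by one.
\item \textbf{Widen.} If there is no path, increase only $u$ by one.
\end{itemize}
When $u=k$, return $A$.
\end{framed}

For example, let $S=\{[0,1),[1,2),[2,4),[0,3),[1,4)\}$ and $T=k=3$. The first
round may select the first three intervals, shifting the window to $[1,1]$.
The second search gets stuck at vertex $3$, so the window widens to $[1,2]$.
The third search may follow $0\to3\to2\to1\to4$, which adds $[0,3)$, takes a
left step, removes $[1,2)$ and adds $[1,4)$. The result fits $[2,3]$.

\begin{theorem}
\label{thm:rounds}
The algorithm returns a set $A$ with $\maxcov(A)\leq k$ and
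$\mincov(A)\geq\min(T,\OPT)$. Given sorted endpoints, each of its $T$ rounds
takes $O(n)$ time.
\end{theorem}

\begin{proof}
Let $t=\min(T,\OPT)$, so that an optimal solution $B$ fits $[t,k]$. By
Lemma~\ref{lem:exchange}(a), $A$ always fits the current window $[\ell,u]$. We
claim that
\[
u-\ell\leq k-t
\]
holds throughout. It holds initially, because $t\leq T$. A round increases
$u-\ell$ by at most one, so we need only consider a round that starts with
$u-\ell=k-t$. Then $[t,k]=[\ell+h,u+h]$ for $h=k-u\geq1$. By
Lemma~\ref{lem:exchange}(b) applied to $B$, this round is a shift, and it leaves
$u-\ell$ unchanged. This proves the claim. At the end $u=k$, and the claim
gives $\ell\geq t$.

In each round we compute $\cov_A$ by one sweep over the endpoints, and run a
depth-first search on a graph with $m+1$ vertices and at most $n+2m$ arcs. Both
take $O(n)$ time.
\end{proof}

The main result of~\cite{MSTV15} follows.

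\begin{corollary}
\label{cor:main}
Given sorted endpoints, Problem~\ref{prob:main} is solvable in time
$O(n\min(k,n))$, and hence in time
$\min\left(O(n^2\log k/\log n),O(nk\log k)\right)$.
\end{corollary}

\begin{proof}
Take $T=\min(k,n)\geq\OPT$ in Theorem~\ref{thm:rounds}. Clearly $nT\leq nk$.
Since $T\leq n$ and $x/\log x$ is increasing for $x\geq3$, we also have
$T/\log T=O(n/\log n)$. As $T\leq k$, this gives $nT=O(n^2\log k/\log n)$.
\end{proof}

With $T=t$, the algorithm solves Problem~\ref{prob:decision} in time
$O(n(t+1))$. We also obtain the output-sensitive forms of the two
bounds~\cite[Corollaries~3 and~5]{MSTV15}.

\begin{corollary}
Given sorted endpoints, Problem~\ref{prob:main} is solvable in time
$O(n(\OPT+1))$, which is both $O(n^2\log\OPT/\log n)$ and $O(nk\log\OPT)$.
\end{corollary}

\begin{proof}
Run the algorithm with $T=1,2,4,\dots$, capped at $k$, until $\mincov(A)<T$ or
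$T=k$. In either case $\min(T,\OPT)=\OPT$, so $A$ is optimal. Every run but the
last has $T\leq\mincov(A)\leq\OPT$, so there are $O(\OPT+1)$ rounds in total.
The two comparisons follow as above from $\OPT\leq\min(k,n)$.
\end{proof}

\section{The reduction to max-flows revisited\label{sec:flow}}

Identity~\eqref{eq:net} also proves both directions of the
reduction~\cite[Theorem~1]{MSTV15} at once. In our notation, their network
$G_{S,k,t}$ has source $-1$ and sink $m+1$. It has two \emph{end arcs} $(-1,0)$
and $(m,m+1)$ of capacity $k$, a \emph{backbone arc} $(p,p+1)$ of capacity
$k-t$ for each position $p$, and an arc $(a,b)$ of capacity $1$ for each
$[a,b)\in S$.

\begin{theorem}
Mapping a flow to the set of intervals whose arcs carry flow is a bijection
from the integral flows of value $k$ in $G_{S,k,t}$ to the subsets of $S$ that
fit $[t,k]$.
\end{theorem}

\begin{proof}
Fix $A\subseteq S$. A flow of value $k$ mapped to $A$ must carry $k$ on the
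end arcs, $1$ on the arcs of $A$, and $0$ on the arcs of $S\setminus A$. Read
the values on all arcs but the end arcs as multiplicities. By~\eqref{eq:net},
conservation holds if and only if each backbone arc $(p,p+1)$ carries
$k-\cov_A(p)$. These values all lie between $0$ and $k-t$ if and only if $A$
fits $[t,k]$.
\end{proof}

No flow in $G_{S,k,t}$ has value above $k$, and every network with integer
capacities has an integral max-flow. Thus Problem~\ref{prob:decision} has a
solution exactly when the max-flow has value $k$, and then every integral
max-flow yields one. The intermediate bound $O(n^2/\log n)$ for
Problem~\ref{prob:decision}~\cite[Corollary~2]{MSTV15} comes from running
Orlin's algorithm on this network. We have no new proof of that bound; our
proof of the bounds for Problem~\ref{prob:main} does not use it.

\section{An $O(n\log n)$ time greedy approximation\label{sec:approx}}

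The approximation algorithm of~\cite{MSTV15} deletes intervals with the help of
a range tree supporting delayed updates. Here we show that the folklore greedy
rule for covering points by intervals has the same guarantee and needs only a
heap. As in their Lemma~1, the analysis splits the intervals through a point
into a left and a right group.

Let $\tau=\lfloor k/2\rfloor$. Starting with $A=\emptyset$, visit the positions
from left to right. At position $p$, as long as $\cov_A(p)<\tau$ and some
unselected interval contains $p$, add to $A$ such an interval with the largest
right endpoint.

\begin{theorem}
The greedy algorithm runs in time $O(n\log n)$ and returns a set $A$ with
$\maxcov(A)\leq k$ and $\mincov(A)\geq\frac{\lfloor k/2\rfloor}{k}\OPT$.
\end{theorem}

\begin{proof}
At every position $p$ we end with
$\cov_A(p)\geq\min(\tau,\cov_S(p))\geq\min(\tau,\OPT)\geq\frac{\tau}{k}\OPT$.

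For the upper bound, fix $p$ and split the selected intervals containing $p$
into those selected at positions at most $p$, and those selected later.
Consider a nonempty group, and let $J$ be its last selected member, selected at
position $q$. We claim that any earlier member $I$, selected at $q'\leq q$,
also contains $q$. In the first group this holds because $q'\leq q\leq p$. In
the second group $p<q'\leq q$, so $J$ contains $q'$ and was a candidate when
$I$ was selected. Thus $I$ ends no earlier than $J$, and the claim follows.
Since $\cov_A(q)<\tau$ just before $J$ was added, the group has at most $\tau$
members. Hence $\cov_A(p)\leq2\tau\leq k$.

For the running time, keep the unselected intervals that have already started
in a max-heap ordered by right endpoint. A candidate exists at $p$ exactly when
the heap is nonempty and its top ends after $p$. Keep the current coverage in a
counter, increased at each selection and decreased when a selected interval
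ends. Every interval enters the heap once and leaves it at most once.
\end{proof}

\end{document}
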